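# Performance of Optimal Data Shaping Codes with Local Decoding

Claude

*Autonomous unpublished manuscript*

*Abstract*—Liu, Huang, and Siegel found the minimum average wear cost of a shaping code for an i.i.d. source at a given expansion factor, and showed that compression followed by endurance coding achieves it. We determine how closely this minimum can be approached when each source symbol must be recoverable from $t$ cells, however long the block. For every finite-alphabet i.i.d. source, every nonconstant cost vector, and almost every admissible expansion factor, the excess cost is at most $e^{-ct^2}$. For almost every source and admissible expansion factor, it is $e^{-\Theta(t^2)}$ when the costs are rational, and $e^{-\Theta(t^v)}$ for almost every cost vector on $v$ levels. In contrast, for almost every source, separate compression and endurance coding leave an excess of at least $e^{-Ct}$, provided that each look-up in the compressed data costs a read and the endurance code performs as it does on uniform data. Our codes come from a random construction, and we do not give an efficient encoder.

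## I. INTRODUCTION

A flash memory cell survives a limited number of program/erase cycles, and the damage done in a cycle depends on the level written. A *shaping code* extends the life of the device by favoring levels that cause little wear. *Endurance codes* [1] do this for uniformly random data.

For a general i.i.d. source, Liu, Huang, and Siegel [2] determined the minimum average wear cost at a given expansion factor. Their separation theorem shows that lossless compression followed by endurance coding achieves it. The theory was developed further in [3] and extended to finite-state channels in [4]. These results use long blocks and do not limit how much of a block must be read to retrieve one source symbol.

Such limits have been studied in data compression, under the name *locally decodable source coding* [5]. In [6], a rate within $\epsilon$ of the entropy was achieved with $O(\epsilon^{-1}\log\epsilon^{-1})$ bit probes; see also [7]. For ternary arrays stored in bits, a redundancy of $2^{-\Theta(t)}$ per symbol with $t$ probes is achievable [8] and necessary [9]. In [10], dyadic product sources were sampled with constant locality from a nearly minimal number of random bits. In that work the stored symbols are ideally uniform. Shaped cells are biased, and we show that the bias typically permits a faster than exponential decay.

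In this paper, we strengthen both the converse and the achievability in [2] by studying the least excess cost $\epsilon_t$ of codes that read $t$ cells per retrieved symbol. Section II introduces the *resolution* of the optimal cell distribution and evaluates it. In Section III, we bound $\epsilon_t$ in terms of the resolution, from above for every source and from below for almost every source. For almost every source, the outcome (Theorem 12) is as follows.

| Costs and expansion factor | Excess cost $\epsilon_t$ |
|---|---|
| Optimal level probabilities are algebraic | $e^{-\Theta(t)}$ |
| Nonconstant rational costs, almost every admissible expansion factor | $e^{-\Theta(t^2)}$ |
| Almost every cost vector on $v$ levels and admissible expansion factor | $e^{-\Theta(t^v)}$ |

We then show that the separated architecture, as defined in Section III-E, cannot attain the last two rates.

## II. INFORMATION-THEORETIC PRELIMINARIES

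### A. Basic Model

The source is i.i.d. with a positive distribution $P$ on $\mathcal X=\{\alpha_1,\dots,\alpha_u\}$, $u\ge2$. The cell levels $\mathcal Y=\{\beta_1,\dots,\beta_v\}$ have costs $0\le U_1\le\dots\le U_v$, with $U_1<U_v$. Logarithms are natural unless a base is shown. We use the same letter for a distribution and its products.

A shaping code is a prefix-free map $\phi:\mathcal X^q\to\mathcal Y^*$. If $L$ and $W$ are the length and total cost of $\phi(X^q)$, its expansion factor and average wear cost are
$$f(\phi)=E(L)/q,\qquad A(\phi)=E(W)/E(L).$$
Fix $\mu>0$ and put
$$Q_i=\frac{e^{-\mu U_i}}{N},\quad N=\sum_ie^{-\mu U_i},\quad f=\frac{H(P)}{H(Q)},\quad A^*=\sum_iQ_iU_i. \tag{1}$$
We call these values of $f$ *admissible*. They fill the interval $(H(P)/\ln v,\ H(P)/\ln v_1)$, where $v_1$ is the number of cheapest levels. Since $df/d\mu>0$, "almost every $\mu$" and "almost every admissible $f$" mean the same for a fixed source.

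**Theorem 1** ([2, Theorems 6 and 7]). *A shaping code with expansion factor $f$ has average wear cost at least $A^*$. This bound is achieved asymptotically by optimal compression followed by optimal endurance coding.* □

We call $\phi$ *$t$-local* if for each $i\le q$ there is a decision tree that reads at most $t$ cells and outputs $x_i$ on every sequence beginning with $\phi(x)$, for every $x\in\mathcal X^q$. No errors are allowed. The decoder is *nonadaptive* if the positions read depend only on $i$. The *excess cost* is
$$\epsilon_t=\inf\ \limsup_{q\to\infty}\big(A(\phi_q)-A^*\big),$$
where the infimum is over sequences of $t$-local codes $\phi_q:\mathcal X^q\to\mathcal Y^*$ with $f(\phi_q)\to f$.

Define $D(\phi)=E\ln[P(X^q)/Q(\phi(X^q))]$, which is nonnegative by Kraft's inequality. Since $H(Q)=\mu A^*+\ln N$,
$$D(\phi)/q=f(\phi)\big[\mu(A(\phi)-A^*)+H(Q)\big]-H(P). \tag{2}$$

Below, $c$ and $C$ are positive constants that depend only on $P$, $Q$, and the costs, and may change from line to line. "Almost every source" refers to Lebesgue measure on the simplex, with $Q$ fixed and $f$ given by (1). By Fubini's theorem, our statements for almost every $\mu$ and $P$ also hold for almost every admissible pair $(P,f)$.

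Lemmas 2, 6, and 8–10 and Theorem 7 do not involve the costs. They hold for any distribution with $Q_1\ge\dots\ge Q_v>0$, including the uniform one.

### B. Resolution of the Cell Distribution

Say that a real number *has size $d$* if it equals $E(a)=\sum_yQ(y)a(y)$ for some $a:\mathcal Y^d\to\mathbb Z$ with $|a|\le2^d$. Such a number also has size $d+1$. A product of numbers of sizes $d$ and $d'$ has size $d+d'$. The *resolution* of $Q$ is
$$\varrho_d=\max_{\theta\in[0,1]}\ \min\{|\theta-x|:x\text{ has size }d\}.$$

**Lemma 2.** *If the words in $\mathcal Y^d$ have $n_d$ distinct probabilities, then $e^{-Cdn_d}\le\varrho_d\le Q_1^d$. In particular, $\varrho_d\ge e^{-Cd^v}$.* □

*Proof:* For the upper bound, let $a$ be the indicator of a set, and add words to the set one at a time.

A number of size $d$ is an integer combination of $n_d$ fixed probabilities, with coefficients of magnitude at most $(2v)^d$. There are at most $e^{Cdn_d}$ such numbers, and the intervals of radius $\varrho_d$ around them cover $[0,1]$. Finally, $n_d\le(d+1)^{v-1}$. ∎

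**Example 1.** If $Q$ is uniform, then $\varrho_d=v^{-d}/2$. For a biased binary cell, $n_d=d+1$, so Lemma 2 leaves room for $\varrho_d=e^{-\Theta(d^2)}$.

To show that the lower bound is typically of the right order, we use a theorem of Nesterenko [11] for $g=1$ and Mikhailov [12] for general $g$.

**Theorem 3.** *For almost every $\xi\in\mathbb R^g$ there is a constant $C_\xi$ with the following property. If $s\ge1$ and $\psi$ is a nonzero integer polynomial of total degree at most $s$, with coefficients of magnitude at most $2^s$, then $|\psi(\xi)|\ge\exp(-C_\xi s^{g+1})$.* □

The distribution $Q$ is determined by the vector $\gamma=\mu(U_2-U_1,\dots,U_v-U_1)$.

**Lemma 4.**

*(a) For every cost vector and almost every $\mu$, we have $\varrho_d\le e^{-cd^2}$.*

*(b) Let $\mathcal L\subseteq\mathbb R^{v-1}$ be a subspace of dimension $g\ge1$ spanned by rational vectors. For almost every $\gamma\in\mathcal L$, we have $\ln(1/\varrho_d)=\Theta(d^{g+1})$.*

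*(c) If all $Q_i$ are algebraic, then $\ln(1/\varrho_d)=\Theta(d)$.* □

*Proof:* See Appendix A. ∎

### C. Expansion and Correlation

Part (a) of the next lemma is a standard expander estimate. Part (b) is a version of the storage scheme of Buhrman, Miltersen, Radhakrishnan, and Venkatesh [13].

**Lemma 5.** *Let $h\ge r\ge1$ be integers and let $j_0=2^{-10}r^{3/2}h^{-1/2}$.*

*(a) There is a bipartite graph with $h$ left vertices of degree 12 and $12r$ right vertices of degree at most $\lceil h/r\rceil$, in which every set of $j\le j_0$ left vertices has at least $9j$ neighbors. At least $6j$ of these are adjacent to exactly one vertex of the set.*

*(b) Any sequence in $(\mathcal X\cup\{*\})^h$ with at most $(j_0-1)/2$ entries other than $*$ can be stored in a table of $12r$ symbols from $\mathcal X\cup\{*\}$. Each entry is recovered as the majority of 12 table symbols whose positions depend only on its index.* □

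*Proof:* See Appendix B. ∎

**Lemma 6.** *Let $J$ be a distribution on $\mathcal Y\times\mathcal Y$ with mutual information $I(J)$ and all marginal probabilities at least $Q_v/2$. Let $(B_1,B_1')$ and $(B_2,B_2')$ be independent pairs of words, each formed by $s$ independent draws from $J$. Suppose that $F=F(B_1,B_2)$ and $F'=F'(B_1',B_2')$ have magnitude at most $\theta$, and that the conditional mean of each, given either one of its arguments, has magnitude at most $\eta$. Then*
$$E(FF')\le3\eta^2+8\theta^2I(J)/Q_v^2 .$$
□

*Proof:* Let $\lambda$ be the maximal correlation of $J$, and let $J_0$ be the product of its marginals. The Cauchy–Schwarz and Pinsker inequalities give
$$\lambda^2\le\chi^2(J\|J_0)\le4\|J-J_0\|_1^2/Q_v^2\le8I(J)/Q_v^2 .$$
Taking independent copies does not change maximal correlation [14]. Thus $(a,a')\mapsto E[a(B_1)a'(B_1')]$ is a bilinear form of norm $\lambda$ on mean-zero functions in $L^2$.

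Write $F$ as the orthogonal sum $E(F)+F_1(B_1)+F_2(B_2)+F_{12}$, where $F_i=E(F|B_i)-E(F)$, and do the same for $F'$. By independence of the two pairs, only products of corresponding terms contribute to $E(FF')$. The first three contribute at most $\eta^2$ each. The last is a value of the tensor square of the form above, so it is at most $\lambda^2\|F_{12}\|_2\|F'_{12}\|_2\le\lambda^2\theta^2$. ∎

## III. OPTIMAL SHAPING CODES WITH LOCAL DECODING

### A. Lower Bound on the Wear Cost

Let
$$\Delta_t=\min_{\mathcal E\subseteq\mathcal Y^t}|P(\alpha_1)-Q(\mathcal E)|.$$
The following bound holds at every block length. Its proof adapts Viola's method of fixing the heavily probed cells [9].

**Theorem 7.** *Every $t$-local code satisfies $D(\phi)/q\ge\Delta_t^4/(4v^t\ln v)$.* □

*Proof:* Extend $\phi(X^q)$ by independent $Q$-distributed symbols to a word $Y$ of fixed length, long enough to include all codewords and all positions occurring in the trees. Because $\phi$ is prefix-free, the divergence of the law of $Y$ from $Q$ is $D(\phi)$.

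Let $S_i$ be the set of positions occurring in tree $i$, so $|S_i|\le v^t$. For $K>0$, let $B$ be the set of positions lying in more than $K$ of the $S_i$. Then $|B|\le qv^t/K$, and independence of the $X_i$ gives
$$\sum_iI(X_i;Y_B)\le H(Y_B)\le qv^t\ln v/K. \tag{3}$$

Write $D(S|B)$ for the conditional divergence of $Y_S$ from $Q$ given $Y_B$. Expand $D(S_i\setminus B|B)$ by the chain rule, in order of position. By convexity, the term for position $j$ can only increase if we condition on all earlier positions. These larger terms, summed once over all $j\notin B$, total at most $D(\phi)$. Therefore
$$\sum_iD(S_i\setminus B|B)\le KD(\phi). \tag{4}$$

Given $i$ and a value $y_B$, let $p=\Pr(X_i=\alpha_1|Y_B=y_B)$. Let $p'$ be the probability that tree $i$ outputs $\alpha_1$ when $B$ holds $y_B$ and the other cells are i.i.d. with law $Q$. The tree consumes at most $t$ fresh symbols, so $p'$ is the probability of a subset of $\mathcal Y^t$. Hence
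$$\Delta_t^2\le2(p-P(\alpha_1))^2+2(p-p')^2 .$$
Average over $i$ and $Y_B$, and apply Pinsker's inequality with (3) and (4). This gives $\Delta_t^2\le v^t\ln v/K+KD(\phi)/q$. Optimizing $K$ proves the theorem. ∎

**Lemma 8.** *For almost every source, $\Delta_t\ge\varrho_t/(2t^2)$ for all large $t$.* □

*Proof:* Let $\mathcal N_t\subseteq\mathbb R/\mathbb Z$ be the closed neighborhood of radius $\varrho_t/(2t^2)$ of the numbers $Q(\mathcal E)$, $\mathcal E\subseteq\mathcal Y^t$. Nonempty compact subsets of the circle satisfy $|\mathcal A+\mathcal B|\ge\min\{1,|\mathcal A|+|\mathcal B|\}$, where $|\cdot|$ is Lebesgue measure [15].

If $|\mathcal N_t|\ge t^{-2}$, the sum of $t^2$ copies of $\mathcal N_t$ is therefore the whole circle. Every $\theta\in[0,1]$ is then within $\varrho_t/2$ of $E(a)$, where $a$ is a sum of $t^2$ indicators minus an integer in $[-1,t^2]$. For $t\ge5$ we have $|a|\le t^2+1\le2^t$, which contradicts the definition of $\varrho_t$.

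Thus $\sum_t|\mathcal N_t|<\infty$, and the Borel–Cantelli lemma applies to $P(\alpha_1)$. ∎

### B. Decoding Gates

Our decoder consists of small gates, each producing $k$ source symbols. Fix $k$ so that $\pi=P^k$ satisfies $\pi(z)\le1/(2v)$ for all $z$. Identify $\mathcal X^k$ with $\{1,\dots,u^k\}$, and put
$$C_0=\frac8{Q_v^2}\sum_z\frac1{\pi(z)},\qquad\omega=\min\Big\{\min_z\pi(z),\ (2C_0)^{-1/2}\Big\}.$$

A gate must reproduce $\pi$ very accurately even when one of its two input blocks is fixed. This is an approximate form of correlation immunity [16]. Adding two uniform variables modulo $M$ and quantizing the sum has this property, but only with accuracy of order $1/M=e^{-O(d)}$ when $O(d)$ cells are used. The next lemma, which is the key step, reaches accuracy $\varrho_d$ by letting the quantization thresholds depend on both blocks.

**Lemma 9.** *For every $d\ge1$ there are integers $M$ and $s$, with $d\le s\le Cd$, and maps $\Gamma_{b_1,b_2}:\mathbb Z_M\to\mathcal X^k$ indexed by $b_1,b_2\in\mathcal Y^s$, with the following properties.*

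*(G1) Each $\Gamma_{b_1,b_2}^{-1}(z)$ is a cyclic interval whose cardinality, divided by $M$, is within $\omega$ of $\pi(z)$.*

*(G2) Fix $\tau\in\mathbb Z_M$ and either one of $b_1,b_2$, and draw the other from $Q$. Then $\Pr(\Gamma_{b_1,b_2}(\tau)=z)$ is within $2\varrho_d$ of $\pi(z)$.* □

*Proof:* Write $\varrho=\varrho_d$, $\ell=\lceil\log_2(1/\varrho)\rceil$, and $K=6\ell4^d$. By Lemma 2, $\ln K\le Cd$.

We first construct, for any $\theta\in[0,1)$, a function $\Phi:\mathcal Y^d\times\mathcal Y^d\to\mathbb Z$ such that, for independent $w_1,w_2$ drawn from $Q$,
$$|\Phi|\le K,\qquad|E(\Phi|w_1)-\theta|\le K\varrho,\qquad|E(\Phi|w_2)-\theta|\le K\varrho. \tag{5}$$
Let $x_i$ be the fractional part of $2^{i-1}\theta$, and let $e_i=2x_i-x_{i+1}\in\{0,1\}$. Choose integer-valued functions $a_i,a_i'$ on $\mathcal Y^d$, of magnitude at most $2^d$, whose means are within $\varrho$ of $x_i$ and $2^{-i}$, respectively. Set
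$$\Phi(w_1,w_2)=a_1(w_1)+\sum_{i=1}^{\ell}a_i'(w_2)\big[e_i+a_{i+1}(w_1)-2a_i(w_1)\big].$$
Each bracket has magnitude at most $4\cdot2^d$, and its mean has magnitude at most $3\varrho$. This gives the first and third bounds in (5).

For the second bound, average over $w_2$ and replace $E(a_i')$ by $2^{-i}$, at an error of at most $4\ell2^d\varrho$. The resulting expression telescopes to
$$\theta+2^{-\ell}\big(a_{\ell+1}(w_1)-x_{\ell+1}\big),$$
which is within $2^{d+1}\varrho$ of $\theta$. This proves (5).

Now let $M=\lceil2(K+1)/\omega\rceil$ and $c_z=\pi(1)+\dots+\pi(z)$. For $0<z<u^k$, let $\Phi_z$ satisfy (5) with $\theta$ the fractional part of $Mc_z$, and put $\Theta_z=\lfloor Mc_z\rfloor+\Phi_z$. Put $\Theta_0=0$ and $\Theta_{u^k}=M$. Then $(\Theta_z-\Theta_{z-1})/M$ is always within $\omega$ of $\pi(z)$, and so is nonnegative. Its conditional mean given either $w_1$ or $w_2$ is within $\varrho$ of $\pi(z)$.

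Appendix C constructs a function $V$ of at most $C(d+\ln M)\le Cd$ cells, with values in $\mathbb Z_M$, such that
$$\sum_j|\Pr(V=j)-1/M|\le\varrho. \tag{6}$$
Let block $b_i$ consist of $w_i$ and a separate input for $V$, with value $V_i$. Define
$$\Gamma_{b_1,b_2}(\tau)=z\iff\Theta_{z-1}(w_1,w_2)\le(\tau+V_1+V_2)\bmod M<\Theta_z(w_1,w_2).$$
Property (G1) follows. For (G2), suppose that $b_1$ is fixed. Given $w_2$, the probability of $z$ is within $\varrho$ of $(\Theta_z-\Theta_{z-1})/M$ by (6). Averaging over $w_2$ gives the claim. The case of fixed $b_2$ is the same. ∎

### C. Covering the Source with Shaped Words

We now connect the gates to the cells at random. The design requires that single changes be detected and that the outputs be insensitive, on average, to any one block. It is motivated by the balanced locked constraint problems of Zdeborová and Mézard [17]. Close pairs of words are handled by the unique-neighbor argument for expander codes [18].

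**Lemma 10.** *Fix a sufficiently large $d$. For all large $q$ there are $m=(H(P)/H(Q)+o(1))q$, a type class $\mathcal T\subseteq\mathcal Y^m$ whose type tends to $Q$, and a map $G:\mathcal Y^m\to\mathcal X^q$ with the following properties. Each output of $G$ depends on at most $Cd$ fixed cells. With probability tending to 1, $X^q$ is within Hamming distance $C\sqrt{\varrho_d}\,q$ of $G(\mathcal T)$.* □

*Proof:* Put $\eta=3\varrho_d$, $n=\lfloor q/k\rfloor$, $\nu=H(\pi)/H(Q)$, and $m=\lfloor\nu n\rfloor$. Since $H(\pi)\ge\ln(2v)$, we have $m\ge n$. The last $q-nk$ outputs may be arbitrary, and we ignore them.

Choose a type class $\mathcal T$ with type $\hat Q\to Q$. Both $\ln|\mathcal T|$ and $mH(\hat Q)$ equal $nH(\pi)+o(n)$. For large $q$, property (G2) holds under $\hat Q$ with error at most $\eta$.

*The ensemble.* Apply Lemma 5(a) with $h=m$ and $r=\lfloor n/12\rfloor$ to attach the cells to the first $12r$ of $n$ gates. Each gate has at most $C$ attached cells. Let $\sigma_i(y)\in\{0,\dots,v-1\}$ be the sum modulo $v$ of the level indices in the cells attached to gate $i$.

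Each gate also draws $3s$ positions uniformly with replacement, and a uniformly random table $R_i:\mathcal Y^s\to\mathbb Z_M$. All these choices are independent. The contents of the positions form three blocks $b_1,b_2,b_3$, and the gate outputs
$$G_i(y)=\Gamma_{b_1,b_2}\big(R_i(b_3)+\sigma_i(y)\lfloor M/v\rfloor\big).$$
We call $b_3$ the *key*. By (G1), each preimage under $\Gamma_{b_1,b_2}$ is a cyclic interval with at most $\lfloor M/v\rfloor$ elements. Therefore changing $\sigma_i$ while keeping the three blocks fixed always changes the output.

Fix $y\in\mathcal T$. We count the words $y'\in\mathcal T$ that *collide* with $y$, meaning that $G(y')=G(y)$. Write their distance from $y$ as $j=\zeta m$. There are at most $(3v/\zeta)^j$ words at this distance. Choose a constant $\zeta_0\in(0,1)$ such that $\nu\zeta\ln(3v/\zeta)\le1/4$ for all $\zeta\le\zeta_0$. Recall that $s\ge d$ is large.

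*Case 1: $0<\zeta\le s^{-2}$.* Since $r/m$ is bounded below by a constant, $j\le j_0$. At least $6j$ gates have exactly one attached cell where $y$ and $y'$ differ. Such a gate can give equal outputs only if one of its random positions is also a differing cell, which has probability at most $3s\zeta$. The expected number of collisions at distance $j$ is thus at most
$$\big[(3v/\zeta)(3s\zeta)^6\big]^j\le(3^7vs^{-4})^j\le1 .$$

*Case 2: $s^{-2}<\zeta\le\zeta_0$.* A gate has different keys on $y$ and $y'$ with probability $1-(1-\zeta)^s\ge\frac12\min\{s\zeta,1\}$. In that event its outputs agree with probability at most $1/v\le1/2$. The collision probability is therefore at most $\exp(-\frac n4\min\{s\zeta,1\})$.

The choice of $\zeta_0$ and the inequality $\nu\ln(3vs^2)\le s/4$ give
$$j\ln(3v/\zeta)\le\tfrac n4\min\{s\zeta,1\}.$$
Again the expected number of collisions at distance $j$ is at most 1.

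*Case 3: $\zeta>\zeta_0$.* Let $J$ be the joint type of $(y,y')$. Consider one gate, with outputs $Z,Z'$ on $y,y'$, and let $\tau,\tau'$ be the corresponding arguments of $\Gamma$. Its first two pairs of blocks are distributed as in Lemma 6 and are independent of the keys and of $(\tau,\tau')$. For fixed $z$, put
$$F_\tau(b_1,b_2)=\mathbf 1\{\Gamma_{b_1,b_2}(\tau)=z\}-\pi(z).$$
By (G2), both conditional means of $F_\tau$ have magnitude at most $\eta$. By (G1), the average $\bar F$ of $F_\tau$ over $\tau\in\mathbb Z_M$ satisfies $|\bar F|\le\omega$.

If the keys differ, then $\tau$ and $\tau'$ are independent and uniform, and we apply Lemma 6 to $\bar F,\bar F$ with $\theta=\omega$. The keys agree with probability at most $(1-\zeta_0)^s$, and then we apply it to $F_\tau,F_{\tau'}$ with $\theta=1$. Hence
$$\Pr(Z=Z'=z)\le\pi(z)^2+2\pi(z)\eta+3\eta^2+\frac{8I(J)}{Q_v^2}\big(\omega^2+(1-\zeta_0)^s\big).$$
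Divide by $\pi(z)$ and sum over $z$. Since $C_0\omega^2\le1/2$, and $C_0(1-\zeta_0)^s\le1/2$ for large $d$,
$$E\frac{\mathbf 1\{Z=Z'\}}{\pi(Z)}\le1+C\eta+I(J).$$
The gates are independent and $n\le m$, so
$$E\frac{\mathbf 1\{G(y')=G(y)\}}{\pi(G(y))}\le e^{C\eta n+mI(J)}.$$

At most $e^{m(H(\hat Q)-I(J))}$ words $y'$ have joint type $J$ with $y$, and there are polynomially many joint types. If $N_{\rm far}$ is the number of collisions in Case 3, it follows that
$$E\big[N_{\rm far}/\pi(G(y))\big]\le e^{nH(\pi)+C\eta n}. \tag{7}$$

*The image is large.* The quantity $-\ln\pi(G(y))$ is a sum of $n$ independent bounded terms, each with mean within $C\eta$ of $H(\pi)$. By Chebyshev's inequality, with probability tending to 1,
$$|\ln\pi(G(y))+nH(\pi)|\le C\eta n. \tag{8}$$
Let $N(y)$ count all words in $\mathcal T$ colliding with $y$, including $y$ itself. Markov's inequality applied to Cases 1 and 2 and to (7), combined with (8), gives $N(y)\le e^{C\eta n}$ with probability tending to 1.

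These estimates are uniform in $y$. Some realization of $G$ therefore satisfies both for at least half of the words in $\mathcal T$. For this $G$,
$$\pi(G(\mathcal T))=\sum_{y\in\mathcal T}\frac{\pi(G(y))}{N(y)}\ge e^{-C\eta n}. \tag{9}$$

Finally, let $T$ be the Hamming distance from $X^{nk}$ to $G(\mathcal T)$. McDiarmid's inequality [19] bounds each of $\Pr(T\ge E(T)+a)$ and $\Pr(T\le E(T)-a)$ by $e^{-2a^2/(nk)}$. The second bound and (9) give $E(T)\le C\sqrt\eta\,q$. The first, with $a=\sqrt\eta\,q$, completes the proof. ∎

### D. Trade-off Between Wear Cost and Locality

**Theorem 11.** *Fix any cost vector with $U_1<U_v$ and any $\mu>0$.*

*(a) For every source and all large $t$, we have $\epsilon_t\le C\varrho_{\lfloor t/C\rfloor}^{1/3}$. Nonadaptive decoders achieve this bound.*

*(b) For almost every source and all large $t$, we have $\epsilon_t\ge\varrho_t^{\,C}$.* □

*Proof:* (a) Let $x$ be within the distance given in Lemma 10 of $G(y)$, where $y\in\mathcal T$. Store $y$, followed by the table of Lemma 5(b) for the sequence that equals $x_i$ where $x$ and $G(y)$ differ and equals $*$ elsewhere. We may take $h=q$ and $r=\lceil C\varrho_d^{1/3}q\rceil$.

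This *basic scheme* encodes a set of source words of probability tending to 1 into words of one fixed length. The table occupies at most $\delta q$ cells, where $\delta=C\varrho_d^{1/3}$. Each $x_i$ is recovered from at most $Cd$ fixed cells.

We next make room for the table. Since $H(P)/\ln v<f$, the basic scheme for the uniform cell distribution, with a suitable constant $d$, uses at most $(f_0+o(1))q$ cells for some $f_0<f$. For large $d$, the number $\lambda=\delta/(f-f_0)$ is less than 1. Encode the first $\lceil\lambda q\rceil$ source symbols with this auxiliary scheme, and the rest with the basic scheme for $Q$. The total length is at most
$$\big(\lambda f_0+(1-\lambda)f+\delta+o(1)\big)q=(f+o(1))q .$$
Pad the word to length $\lceil fq\rceil$ if it is shorter. A fraction $1-\lambda+o(1)$ of its cells form a word whose type tends to $Q$. Its cost per cell is therefore at most $A^*+\lambda U_v+o(1)$.

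Prefix each such word with the flag $\beta_1$. Encode every remaining source word by the flag $\beta_2$, followed by $\lceil\log_vu\rceil$ cells per source symbol. These exceptions change the expected length and cost by $o(q)$. The decoder reads the flag and the positions needed in both cases, at most $Cd$ fixed cells in all. The code is prefix-free and error-free. Taking $d=\lfloor t/C\rfloor$ proves (a).

(b) Equation (2) and Theorem 7 give, for every source,
$$\epsilon_t\ge\frac{\Delta_t^4}{4\mu fv^t\ln v}. \tag{10}$$
By Lemma 8, this is at least $c\,t^{-8}v^{-t}\varrho_t^4$ for almost every source and all large $t$. Since $\varrho_t\le Q_1^t$, it is at least $\varrho_t^{\,C}$. ∎

Evaluating the resolution gives our main result.

**Theorem 12.** *Define $\kappa$ in either of the following situations.*

*(i) All $Q_i$ are algebraic. Then $\kappa=1$.*

*(ii) The vector $\mu(U_2-U_1,\dots,U_v-U_1)$ lies in a subspace $\mathcal L$ of dimension $g\ge1$ spanned by rational vectors, outside a certain null subset of $\mathcal L$. Then $\kappa=g+1$. In particular, $\kappa=2$ for rational costs and almost every $\mu$, and $\kappa=v$ for each $\mu$ and almost every cost vector.*

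*In both situations, every source has $\epsilon_t\le e^{-ct^\kappa}$ for all large $t$, and almost every source has*
$$\epsilon_t=e^{-\Theta(t^\kappa)}. \tag{11}$$
*When $\mathcal L=\mathbb R^{v-1}$, (11) also holds for every source with a rational letter probability.*

*Moreover, for an arbitrary cost vector with $U_1<U_v$ and almost every $\mu$, every source has $\epsilon_t\le e^{-ct^2}$ for all large $t$.* □

*Proof:* Everything except the claim about rational probabilities follows from Theorem 11 and Lemma 4.

For that claim, relabel the letters so that $P(\alpha_1)=a/b$ with integers $0<a<b$. We may assume that $\xi=(Q_2/Q_1,\dots,Q_v/Q_1)$ satisfies Theorem 3. For $\mathcal E\subseteq\mathcal Y^t$,
$$bQ(\mathcal E)-a=\sum_y\big(b\mathbf 1_{\mathcal E}(y)-a\big)Q(y)=Q_1^t\psi(\xi),$$
where $\psi$ is an integer polynomial of degree at most $t$ with coefficients of magnitude at most $bv^t$. Its constant term is $b-a$ or $-a$, so $\psi\ne0$. Hence $\Delta_t\ge e^{-Ct^v}$, and (10) applies. ∎

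**Remark 1.** For single-level cells, $v=2$ and $\mathcal L=\mathbb R$. Thus endurance coding of uniform data has excess cost $e^{-\Theta(t^2)}$ at almost every admissible expansion factor.

**Remark 2.** For positive costs, the total wear cost is minimized where $N=1$ [2, Theorem 8]. If the costs are also rational, then $Q$ is algebraic at that point. For almost every source, this operating point therefore has $\epsilon_t=e^{-\Theta(t)}$, although almost every other value of $\mu$ has the faster decay $e^{-\Theta(t^2)}$.

### E. Performance of Separated Schemes

A *separated scheme with $t$ reads* first applies a prefix-free compression code $\chi:\mathcal X^q\to\{1,\dots,b\}^*$, with $b\ge2$ fixed, and then an endurance code. We make two assumptions.

1. Each look-up of a compressed symbol costs at least one read, so that $\chi$ is itself $t$-local.
2. The endurance code has the same length and cost per input symbol on the compressed stream as on uniform data. This is how it is evaluated in [2].

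**Corollary 13.** *For almost every source and all large $t$, separated schemes with $t$ reads and expansion factors tending to $f$ have limiting average wear cost at least $A^*+e^{-Ct}$, where $C$ may also depend on $b$. In situation (ii) of Theorem 12, their excess cost is therefore larger than $\epsilon_t$ by a factor of at least $e^{ct^\kappa}$.* □

*Proof:* Let $R=E(|\chi(X^q)|)\ln b/q$. Apply Theorem 7 and Lemma 8 to $\chi$ with the uniform distribution on $b$ symbols, whose resolution is $b^{-t}/2$. This gives $R\ge H(P)+e^{-Ct}$.

Let $A$ be the average cost of the scheme and $\tilde f$ its overall expansion factor. The endurance code has expansion factor $\tilde f\ln b/R$. Applying (2) and $D\ge0$ to that code with a uniform source gives
$$\tilde f\big[\mu(A-A^*)+H(Q)\big]\ge R .$$
Let $\tilde f\to f$ and use $fH(Q)=H(P)$. ∎

## IV. CONCLUSION

The minimum wear cost of [2] can be approached by error-free codes in which each source symbol is read from a bounded number of cells. For almost every source, in the cases covered by Theorem 12, an excess cost of $\epsilon$ requires $\Theta((\log(1/\epsilon))^{1/\kappa})$ reads, and this many suffice. When $\kappa>1$, the separated schemes of Section III-E cannot attain this order. The constants in the exponent and the existence of efficient encoders remain open.

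## APPENDIX A
## PROOF OF LEMMA 4

*Proof:* Suppose that $g\ge1$ of the ratios $Q_i/Q_1$, $i\ge2$, form a point $\xi$ satisfying Theorem 3. Put $\kappa=g+1$. We first show that
$$\varrho_d\le e^{-cd^\kappa}. \tag{12}$$

Let $\psi$ be an integer polynomial of total degree at most $s$ with coefficients of magnitude at most $2^s$. Then $Q_1^s\psi(\xi)$ has size $s$, because each monomial, multiplied by $Q_1^s$, is the probability of a different word of length $s$.

More than $2^{s^\kappa/g!}$ such polynomials have nonnegative coefficients, and for these $Q_1^s\psi(\xi)\in[0,2^s]$. Take the two closest values and apply Theorem 3 to the difference of their polynomials. For every $s\ge s_0$, we obtain a number $x_s$ of size $s$ with
$$e^{-C_1s^\kappa}\le x_s\le e^{-c_1s^\kappa}.$$

Products of the $x_s$ reach every scale. Given an integer $j\ge1$, start with $\Lambda=j$. While $\Lambda\ge C_1s_0^\kappa$, select the largest $s$ with $C_1s^\kappa\le\Lambda$, and replace $\Lambda$ by $\Lambda+\ln x_s$. The new value is nonnegative and at most $(1-2^{-\kappa}c_1/C_1)\Lambda$. The selected sizes are thus bounded by a geometric sequence, and sum to at most $Cj^{1/\kappa}$. The product $y_j$ of the selected numbers has size at most $Cj^{1/\kappa}$ and satisfies
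$$e^{-j}\le y_j\le Ce^{-j}.$$

Given $\theta\in[0,1]$, subtract the largest possible integer multiple of $y_1$, then of $y_2$, and so on up to $y_j$, keeping the remainder nonnegative. Each multiplier is at most a constant, and the final remainder is at most $Ce^{-j}$. The total subtracted has size at most $Cj^{1/\kappa}+\lceil\log_2(Cj)\rceil\le C'j^{1/\kappa}$. This proves (12).

Part (a) follows with $\xi=Q_v/Q_1=e^{-\mu(U_v-U_1)}$.

For (b), choose $g$ coordinates that parametrize $\mathcal L$. The corresponding ratios satisfy Theorem 3 for almost every $\gamma\in\mathcal L$, so (12) holds. Conversely, fix an integer basis of $\mathcal L$. The probability of a word of length $d$ is determined by the inner products of its vector of counts of $\beta_2,\dots,\beta_v$ with the $g$ basis vectors. Hence $n_d=O(d^g)$, and Lemma 2 gives the matching bound.

For (c), choose a positive integer $b$ such that all $bQ_i$ are algebraic integers. If $x\ne0$ has size $d$, then $b^dx$ is an algebraic integer in a fixed number field, and all its conjugates have magnitude at most $e^{Cd}$. Its norm is a nonzero integer, so $|x|\ge e^{-C'd}$. Taking $\theta=e^{-C'd}/2$ shows that $\varrho_d\ge e^{-C'd}/2$. Lemma 2 gives the other direction. ∎

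## APPENDIX B
## PROOF OF LEMMA 5

*Proof:* (a) Divide the right vertices into 12 layers of $r$ vertices, and give each vertex $w=\lceil h/r\rceil$ sockets. Independently in each layer, inject the left vertices uniformly at random into the sockets.

Fix a left set of cardinality $j\le j_0\le r/2$, and expose its $12j$ edges in turn. Each edge hits a previously hit vertex with conditional probability at most $jw/(rw-j)\le2j/r$. Having fewer than $9j$ neighbors requires at least $3j$ such repeats. The probability that some set fails is at most
$$\sum_{1\le j\le j_0}\Big(\frac{eh}j\Big)^j2^{12j}\Big(\frac{2j}r\Big)^{3j}\le\sum_{j\ge1}(e/32)^j<1 .$$
Counting edges shows that at least $2\cdot9j-12j=6j$ neighbors are hit exactly once.

(b) Let $S$ start as the set of the $j$ entries other than $*$. While some left vertex outside $S$ has at least 6 neighbors in the neighborhood of $S$, add it to $S$. After $j+1$ additions, $S$ would have $2j+1\le j_0$ vertices and at most $12j+6(j+1)<9(2j+1)$ neighbors. This is impossible, so the process stops with $|S|\le2j$.

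By Hall's theorem, we can assign 9 neighbors to each vertex of $S$, with no neighbor assigned twice. Write each vertex's entry at its assigned neighbors, and write $*$ everywhere else. A vertex in $S$ sees its own entry at least 9 times. A vertex outside $S$ sees $*$ at least 7 times. ∎

## APPENDIX C
## CONSTRUCTION OF THE FUNCTION IN (6)

Let $B=2^d$ and $l=\lceil\log_2(2MB)\rceil$. Following von Neumann [20], we use the equiprobable pairs $\beta_1\beta_2$ and $\beta_2\beta_1$. Let $\mathcal C$ consist of $2MB$ concatenations of $l$ such pairs, numbered from 0. Each has probability $p=(Q_1Q_2)^l$. Choose $l'\le Cl$ with $Q_1^{l'}\le p$. The input of $V$ is $(w,y,y')\in\mathcal Y^d\times\mathcal Y^{2l}\times\mathcal Y^{l'}$.

The pairs $(y,y')$ with $y\notin\mathcal C$ each have probability at most $p$. List them, and cut the list into $M$ consecutive, possibly empty, pieces so that the first $j$ pieces have total probability
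$$\frac jM(1-2MBp)-p\theta_j,\qquad\theta_j\in[0,1],\quad\theta_0=\theta_M=0 .$$
Let $V$ take the values $0,\dots,M-1$ on these pieces.

Choose $a_j:\mathcal Y^d\to\mathbb Z$ with $|a_j|\le B$ and $|E(a_j)-\theta_j|\le\varrho_d$, taking $a_0=a_M=0$. For $y\in\mathcal C$, set $V=j$ if the number of $y$ lies in
$$\big[\,2Bj+a_j(w),\ 2B(j+1)+a_{j+1}(w)\,\big).$$
For every $w$, these intervals partition $[0,2MB)$. Consequently,
$$\Pr(V<j)=\frac jM+p\big(E(a_j)-\theta_j\big).$$
The left side of (6) is therefore at most $2Mp\varrho_d\le\varrho_d$, since $2MBp\le1$. ∎
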